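# Worst-Case End-to-End Backlog Tails for Stationary Traffic of Given Effective Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic network calculus turns bounds on single time intervals into bounds on backlog, and this step is often blamed for loose results. We determine how much of the loss is avoidable in the stationary discrete-time model of Angrishi and Killat. For one flow with a linear envelope and an exponential error function, we find the best sample path bound exactly, for all large thresholds. We then take a fixed number $H$ of nodes in series with arbitrarily dependent cross flows. These flows have a smooth effective bandwidth and a finite peak rate that exceeds their dominant burst rate. For a constant-rate through flow, the best backlog tail bound obtainable from the network service process is asymptotic to an explicit constant times $x^{1-1/(2H)}e^{-\theta x/H}$. Priority nodes with ergodic traffic attain it when the peak rate is at most the link capacity. For a bursty through flow we determine the best bound up to constant factors, provided that two balance equations have a solution.

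**Keywords:** Stochastic Network Calculus; Sample Path Bound; Effective Bandwidth; Lower Bounds

## 1. Introduction

A performance guarantee for a data network rests on a description of its traffic. Stochastic network calculus describes a flow one time interval at a time, by an envelope with an error function [2] or by an effective bandwidth [3]. Backlog depends on all intervals at once, and Boole's inequality bridges the gap. Ciucu, Burchard and Liebeherr [4] carried this method across $H$ dependent nodes. Angrishi and Killat [1] placed the envelope on a stationary service process and stated an improved end-to-end bound. After optimization of its free parameter, their bound on the probability of a backlog above $x$ is of the order of $x$ times a decaying exponential.

Two kinds of results bear on the tightness of such bounds. The first shows that delays can grow as $H\log H$ [5], which leaves open the tail on a given path. The second treats specific traffic models. Martingale methods give a constant prefactor for Markovian traffic at one node [6], and Ciucu, Poloczek and Schmitt [7] show that Boole's inequality is very loose for on-off sources. For tandem queues, Lelarge [8] computes decay rates and Ciucu and Mehri [9] prove polynomial-exponential bounds. These results use more information than an envelope or an effective bandwidth provides. We know of no earlier determination of the worst-case prefactor over all stationary flows that fit such a description.

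This paper determines it in two settings. For exponential error functions and large thresholds, Theorem 2.1 gives the exact optimal form of the sample path lemma of [1]. The main result, Theorem 3.1, concerns the network of [1] under the regularity and peak-rate conditions of Definition 2.1. For a constant-rate through flow and fixed $H$, the bound of [1] can be improved by a factor of order $x^{1/(2H)}$ and no more, and the optimal constant is explicit. In particular, a factor $\sqrt x$ is unavoidable at a single node, so effective bandwidths alone cannot yield martingale-type bounds.

Several ingredients are familiar. Optimizing the Chernoff parameter separately for each interval length is standard [10], as is the use of Hölder's inequality for dependent flows. Counting overflows in clumps follows the viewpoint of [11]. Making rare events disjoint goes back to maximally dependent variables [12]; see [13] for dependent last passage percolation. Cross bursts that strike successive nodes appear in deterministic lower bounds [14]. The work here lies in meeting the constraints for all interval lengths and all Chernoff parameters with one stationary process, and in proving an upper bound with the same constant.

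Section 2 treats single flows. Section 3 proves the end-to-end result, Section 4 evaluates it for on-off traffic, and Section 5 concludes. Time is discrete. A flow is a stationary sequence of nonnegative arrivals indexed by $\mathbb Z$, and $A(s,t)$ is its total in $(s,t]$.

## 2. Statistical Network Calculus

In this section we first find the optimal sample path bound. We then prove two lemmas on flows of given effective bandwidth.

Suppose that

$$\Pr\{A(0,u)>\rho u+y\}\le Me^{-\theta y}\qquad(u\ge1,\ y\ge0).\tag{1}$$

Equivalently, the leftover service $C(t-s)-A(s,t)$ has the statistical service envelope $(C-\rho)t$ in the sense of [1]. Put $c=\rho+\delta$ and $Q(t)=\sup_{s\le t}\{A(s,t)-c(t-s)\}$. Lemma 2.1 of [1] bounds $\Pr\{Q(0)>x\}$ by $\sum_{u\ge0}Me^{-\theta(x+\delta u)}$.

**Theorem 2.1.** *Fix $\rho,\delta,\theta,M>0$ and let $\phi=\min_{j\in\{1,2,\dots\}}e^{\theta\rho(j-1)}/j$. For all sufficiently large $x$, the supremum of $\Pr\{Q(0)>x\}$ over flows satisfying (1) equals*

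$$\phi\sum_{u\ge1}Me^{-\theta(x+\delta u)}.$$

*The supremum over ergodic flows is the same.*

If $\theta\rho\ge\log2$ then $\phi=1$, and the only possible improvement is to drop the term $u=0$.

***Proof:*** *Upper bound.* By (1) and the Borel–Cantelli lemma, the supremum defining $Q(0)$ is attained at some $s$, and there $Q(s)=0$. Let $E_k(s)$ be the event that $Q(s)=0$, that $Q>0$ on $(s,s+k]$, and that $Q(s+k)>x$. Stationarity gives $\Pr\{Q(0)>x\}=\sum_{k\ge1}\Pr E_k(0)$.

Let $j$ attain $\phi$ and let $x\ge c(j-1)$. Since $Q$ falls by at most $c$ per slot, the events $E_k(0),\dots,E_k(j-1)$ are disjoint. Each implies $A(0,k+j-1)>x+ck$. Hence $j\Pr E_k(0)\le Me^{-\theta(x+\delta k-\rho(j-1))}$, and summing over $k$ gives the bound.

*Lower bound.* Fix $x'>x$. A run of length $k$ sends $x'+c$ in its first slot and $c$ in each of the next $k-1$ slots. Pad it on both sides with $\lceil(x'+\delta k)/\rho\rceil$ silent slots. Form a stationary renewal sequence of padded runs and single silent slots in which runs of length at least $k$ start at rate

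$$\nu_k=\phi Me^{-\theta(x'+\delta k)}.$$

The padded runs occupy a fraction $O(x'e^{-\theta x'})$ of the time, so this ergodic flow exists for large $x$. Since $Q>x$ throughout every run, $\Pr\{Q(0)>x\}\ge\sum_k\nu_k$.

It remains to check (1). A window that meets several runs contains a full pad of each, so it has no excess over $\rho u$. Violating windows therefore meet one run, and are of two types.

- The window contains the first slot of the run. Let $k\ge1$ be the least integer with $x'+ck>\rho u+y$, and put $j=u-k+1$. This type requires $j\ge1$ and has probability at most $j\nu_k$. Since $x'+\delta k-y>\rho(j-1)$, this is at most $Me^{-\theta y}$.
- The window starts later in the run. It must then cover more than $y/\delta$ slots of the run. This type requires $\delta u>y$ and has probability at most $\sum_{i>y/\delta}\nu_i=O(e^{-\theta x'})e^{-\theta y}$.

Thus (1) holds if $\delta u\le y$. If $\delta u>y$, then $x'+\delta k-y$ exceeds both $\rho(j-1)$ and $x'-\delta(j-1)$, hence also their convex combination $\rho x'/c$. Therefore

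$$j\nu_k\le je^{-\theta\rho(j-1)/2}\,e^{-\theta\rho x'/(2c)}\,Me^{-\theta y}.$$

For large $x$, each type now contributes at most $\frac12Me^{-\theta y}$, uniformly in $u$ and $y$. Letting $x'\downarrow x$ completes the proof. ∎

The traffic model used for networks in [1] constrains a flow at every value of the Chernoff parameter, which we denote by $\vartheta$.

**Definition 2.1.** A *regular description* $(\sigma(\cdot),\rho(\cdot),P)$ has the following properties.

- The function $\sigma$ is continuous and nonnegative.
- The function $\Lambda(\vartheta)=\vartheta\rho(\vartheta)$ is $C^2$ on $[0,\infty)$, with $\Lambda(0)=0$, $m:=\Lambda'(0)>0$ and $\Lambda''>0$.
- The peak rate $P$ satisfies $\sup_{\vartheta>0}\{\vartheta P-\Lambda(\vartheta)\}<\infty$.

A flow *conforms* if it sends at most $P$ per slot and

$$E\,e^{\vartheta A(0,u)}\le e^{u\Lambda(\vartheta)+\vartheta\sigma(\vartheta)}\qquad(\vartheta>0,\ u\ge1).\tag{2}$$

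A parameter $\theta>0$ is *admissible* if the burst rate $a=\Lambda'(\theta)$ is less than $P$.

The effective bandwidth of an aggregate of on-off sources in [1] gives a regular description for every $P$ up to the aggregate peak rate.

For admissible $\theta$ put

$$\mu=a-\rho(\theta)>0,\qquad v=\Lambda''(\theta),\qquad M=e^{\theta\sigma(\theta)}.$$

The *gain* of an interval is $X(s,t)=\theta\,[A(s,t)-\rho(\theta)(t-s)]$. Moving one endpoint inward by $j$ slots, or outward if $j<0$, multiplies $e^X$ by at least $G_j$, where

$$G_j=\begin{cases}e^{-\theta(P-\rho(\theta))j},&j\ge0,\\ e^{-\theta\rho(\theta)|j|},&j<0,\end{cases}\qquad G=\sum_{j\in\mathbb Z}G_j.\tag{3}$$

We study gains near a level $\lambda\to\infty$, using the notation

$$n=\frac{\lambda}{\theta\mu},\qquad w=\frac{\sqrt{vn}}{\mu},\qquad b=\log^3\lambda.$$

Here $n$ is the time over which such a gain typically builds up, and $w$ is the spread of that time. The function $\psi(\vartheta)=\Lambda(\vartheta)-\vartheta\rho(\theta)$ satisfies

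$$\psi(\theta+\epsilon)=\mu\epsilon+(v+o(1))\epsilon^2/2\qquad(\epsilon\to0).\tag{4}$$

Finally, for real $N\ge1$ let

$$\gamma_N=\int_{\mathbb R}N(2|z|)^{N-1}e^{-z^2/2}\,dz=2^{3N/2}\,\Gamma(1+N/2),$$

so that $\gamma_1=\sqrt{2\pi}$.

**Lemma 2.1.** *Fix $K>0$, $N\ge1$ and $J\ge0$. Let $g(u)$ be the supremum over conforming flows of $E[e^{X(0,u)};\,|X(0,u)-\lambda|\le2b]$. Then $g(u)=O(e^{-|u-n|/w})$ uniformly for $1\le u\le K\lambda$, and*

$$\sum_{1\le u\le K\lambda}N(2|u-n|+2J+1)^{N-1}g(u)\le(1+o(1))\,M\gamma_Nw^N.$$

***Proof:*** Write $u=n+zw$, and take $\vartheta=\theta+\epsilon$ with $\epsilon=-\xi/(\mu w)$ and $\xi$ bounded. On the event in question, $X\le(\vartheta/\theta)X-\epsilon\mu n+o(1)$. By (2) and (4),

$$g(u)\le M\exp\Big\{-\xi z+\frac un\cdot\frac{\xi^2}{2}+o(1)\Big\}.$$

The choice $\xi=\operatorname{sign}z$ gives the first claim. The choice $\xi=z$ gives $g(u)\le(1+o(1))Me^{-z^2/2}$ uniformly for bounded $z$. Dominated convergence of the Riemann sums gives the second claim. ∎

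The next lemma shows that stationary flows can fill this Gaussian profile. Fix $Z\ge1$. A *burst* has parameters $(d,d',Y)$, where $d,d'$ are integers and

$$n-Zw\le d\le d'\le n+Zw,\qquad|Y-\lambda|\le Z\log\lambda.$$

It occupies slots $1,\dots,d'$ and sends:

- $P$ in each of the first and the last $\lfloor\log\lambda\rfloor$ slots of $1,\dots,d$;
- a constant amount in the other slots up to $d$, chosen so that $X(0,d)=Y$;
- $\rho(\theta)$ in each of the slots $d+1,\dots,d'$.

The constant amount is $a+o(1)$, so it lies in $(0,P)$. We call $[d,d']$ the *plateau*, since $X(0,t)=Y$ there.

A *burst flow* cuts time into frames of $L=\lceil\lambda^2\rceil$ slots, with a uniform random offset. The frames are independent and identically distributed. Each is silent except for at most one burst, which starts in its first half. Such a flow is stationary and ergodic. Let $\nu(\mathcal E)$ be the rate per slot of bursts with parameters in $\mathcal E$, and put $d\tilde\nu=e^Yd\nu$.

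**Lemma 2.2.** *Fix $Z\ge1$ and $\eta>0$. For all large $\lambda$, a burst flow conforms if one of the following holds.*

*(i) Every burst has $d=d'$, and for every integer $u$,*
$$\tilde\nu\{d=u\}\le e^{-\eta}MG^{-2}e^{-(u-n)^2/(2w^2)}.$$

*(ii) Every burst has $d\le n\le d'$, and for every real $u$,*
$$\tilde\nu\{d\le u\le d'\}\le e^{-\eta}MG^{-1}e^{-(u-n)^2/(2w^2)}.$$

***Proof:*** A window of length $u$ carries at most $2nP(u/L+2)$. For a large constant $K$ and $u>K\lambda$, this is at most $mu$. Then (2) follows from $\Lambda(\vartheta)\ge m\vartheta$.

Let $u\le K\lambda$. A window now meets at most one burst, so

$$Ee^{\vartheta A(0,u)}-1=\int\sum_s\big(e^{\vartheta A(s,s+u)}-1\big)\,d\nu.$$

On the right, $A$ denotes an isolated burst, and $s$ ranges over $-u<s<d'$. Put

$$F=\int\sum_se^{\vartheta A(s,s+u)-u\Lambda(\vartheta)-\vartheta\sigma(\vartheta)}\,d\nu,\qquad\chi=\frac{1-e^{-\vartheta Pu}}{1-e^{-\vartheta mu}}\le\frac Pm.$$

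Since $A\le Pu$ and $u\Lambda(\vartheta)+\vartheta\sigma(\vartheta)\ge\vartheta mu$, the inequality $\chi F\le1$ implies (2).

Suppose that $\chi F>1$ along a sequence with $\lambda\to\infty$. Pass to a subsequence on which $u/n\to\tau$ and $\vartheta\to\bar\vartheta\in[0,\infty]$.

*Case 1: $(\tau,\bar\vartheta)\ne(1,\theta)$.* The mass of $\nu$, multiplied by the number of terms in the sum, is at most $e^{-\lambda}\lambda^{O(1)}$. So $F\to0$ provided that

$$\limsup\ n^{-1}\max\{\vartheta A-u\Lambda(\vartheta)\}<\theta\mu,\tag{5}$$

where the maximum is over bursts and windows.

If $\tau=0$, then $\vartheta A-u\Lambda\le u\sup(\vartheta P-\Lambda)=o(n)$. If $\tau>0$, we use $A\le a\min(u,n)+o(n)$. For $\bar\vartheta=\infty$ the exponent is eventually negative, because $\lim_{\vartheta\to\infty}\rho(\vartheta)>a$. For finite $\bar\vartheta$ the left side of (5) is at most

$$\min(\tau,1)\big(\bar\vartheta a-\Lambda(\bar\vartheta)\big)-(\tau-1)^+\Lambda(\bar\vartheta).$$

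The function $\vartheta a-\Lambda(\vartheta)$ has its unique maximum, equal to $\theta\mu$, at $\theta$. Hence (5) holds.

*Case 2: $(\tau,\bar\vartheta)=(1,\theta)$.* Now $\chi\to1$. Write $\vartheta=\theta+\epsilon$ and $u=n+\zeta w$, so that $\zeta=o(w)$. Define the deficit $\Delta$ by $X(s,s+u)=Y-\Delta$. Then

$$\vartheta A-u\Lambda(\vartheta)=Y-\frac\vartheta\theta\Delta+\Big[\frac{\epsilon Y}\theta-u\psi(\vartheta)\Big].$$

Insert (4) and maximize the resulting quadratic in $\epsilon$. This bounds the bracket by $(1+o(1))\zeta^2/2+o(1)$. Thus

$$F\le M^{-1}e^{(1+o(1))\zeta^2/2+o(1)}\int\sum_se^{-(\vartheta/\theta)\Delta}\,d\tilde\nu.\tag{6}$$

Let $f(t)=X(0,t)$ for $t\ge0$ and $f(t)=\theta\rho(\theta)|t|$ for $t<0$. Then $\Delta=f(s)+[Y-f(s+u)]$. With $\beta=\frac\theta2\min(\mu,\rho(\theta))$, the shape of the burst gives

$$f(s)\ge\beta|s|,\qquad Y-f(s+u)\ge\beta\operatorname{dist}(s+u,[d,d']).\tag{7}$$

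In particular, $\Delta\ge\frac\beta2\big(|s|+\operatorname{dist}(u,[d,d'])\big)$. If $|\zeta|\ge2Z$, the integral in (6) is $O(we^{-\beta|\zeta|w/5})$, and $F\to0$ because $\zeta=o(w)$. We may therefore assume that $\zeta$ converges.

Under (i), substitute $s=i$ and $d=u+i+j$. For fixed $i,j$ and large $\lambda$ we have $e^{-\Delta}=G_iG_j$. By (7) and dominated convergence, the integral in (6) is at most $e^{-\eta}Me^{-\zeta^2/2}+o(1)$.

Under (ii), the inner sum is at most $G+o(1)$, because $\Delta\ge f(s)$. Bursts whose plateau is farther than $\sqrt w$ from $u$ contribute $o(1)$. Every other plateau contains the point of $[u-\sqrt w,u+\sqrt w]$ nearest to $n$. So the integral is again at most $e^{-\eta}Me^{-\zeta^2/2}+o(1)$.

Under either condition $\limsup\chi F\le e^{-\eta}<1$, a contradiction. ∎

## 3. Scaling of End-to-End Performance Bounds

In this section we consider the network of [1]. A through flow $A_0$ crosses $H$ nodes of capacity $C$, and node $h$ also serves a cross flow $A_h$. The flows are jointly stationary and otherwise arbitrarily dependent. The leftover service process of node $h$ is $S_h(s,t)=C(t-s)-A_h(s,t)$. The network service process $S_{net}$ is the min-plus convolution of $S_1,\dots,S_H$. The calculus bounds the tail of

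$$\begin{aligned}B(t)&=\sup_{s\le t}\{A_0(s,t)-S_{net}(s,t)\}\\&=\sup_{t_0\le\dots\le t_H=t}\Big\{A_0(t_0,t)+\sum_{h=1}^HA_h(t_{h-1},t_h)-C(t-t_0)\Big\}.\end{aligned}$$

This quantity dominates the end-to-end backlog of the through flow under any work-conserving scheduling. Suppose the cross flows have priority and send at most $C$ per slot. Then Lindley's recursion at each node shows that $B(t)$ equals the stationary backlog.

Let all cross flows conform to one regular description $(\sigma,\rho,P)$. We consider two kinds of through flow.

**(C) Constant rate.** Here $A_0(s,t)=r(t-s)$ with $r>0$. We assume that an admissible $\theta$ satisfies $r+\rho(\theta)=C$. We set $1/\theta_0=0$.

**(B) Bursty.** Here $A_0$ conforms to a regular description $(\sigma_0,\rho_0,P_0)$, whose derived quantities carry the index $0$. We assume that admissible $\theta_0$ and $\theta$ satisfy

$$\rho_0(\theta_0)+\rho(\theta)=C,\qquad H\theta_0\mu_0=\theta\mu.\tag{8}$$

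The second equation says that $n_0=Hn$: one through burst lasts as long as $H$ successive cross bursts.

In both cases put

$$\kappa=\Big(\frac1{\theta_0}+\frac H\theta\Big)^{-1},\qquad p_0=\frac\kappa{\theta_0},\qquad p=\frac\kappa\theta,$$

so that $p_0+Hp=1$. Let $\Psi_H(x)$ be the supremum of $\Pr\{B(0)>x\}$ over all such networks. It is the best tail bound on $B$ that the descriptions imply.

**Theorem 3.1.** *Fix $H\ge1$ and let $x\to\infty$. In case (C),*

$$\Psi_H(x)\sim MK_H\Big(\frac{v\,x}{H\mu^3G^2}\Big)^{1-\frac1{2H}}e^{-\theta x/H},\tag{9}$$

*where*

$$K_H=2\sqrt2\,(2\pi)^{\frac{H-1}{2H}}\,\Gamma\Big(1+\frac H2\Big)^{1/H}.$$

*In case (B),*

$$\Psi_H(x)=\Theta\big(x^{(1+(H-1)p)/2}\,e^{-\kappa x}\big).\tag{10}$$

*The lower bounds are achieved by jointly ergodic flows, which depend on $x$.*

***Proof:*** Put $\lambda=\kappa x$. The event $B(t)>x$ means that some path $t_0\le\dots\le t_H=t$ satisfies

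$$p_0X_0(t_0,t)+p\sum_{h=1}^HX_h(t_{h-1},t_h)>\lambda.\tag{11}$$

In case (C), all terms belonging to flow $0$ are omitted. The right side of (9) equals

$$M\gamma_H^{1/H}\gamma_1^{1-1/H}(w/G)^{2-1/H}e^{-\lambda}.\tag{12}$$

Steps 1–3 prove the upper bounds, with estimates uniform over conforming flows. Steps 4 and 5 prove the lower bounds.

*Step 1: removing atypical paths.* Fix $t$. Since $\psi(\theta/2)<0$, the expectation $Ee^{X_h(0,u)/2}$ decays exponentially in $u$, for every flow. By Hölder's and Markov's inequalities, a path of length $T=t-t_0$ satisfies (11) with probability $O(e^{-c_0T})$ for some $c_0>0$. There are at most $(T+1)^H$ such paths. For a large constant $K$, paths longer than $K\lambda$ therefore contribute $o(e^{-\lambda})$.

The remaining paths use $O(\lambda^2)$ intervals. By (2), the probability that one of these has a gain above $\lambda+\log^2\lambda$ is $o(e^{-\lambda})$. If none has, then (11) forces every gain on the path to be $\lambda+O(\log^2\lambda)$. By Lemma 2.1, a cross interval of length $u$ with $|u-n|>wb$ has such a gain with probability at most $e^{-\lambda-b+O(\log^2\lambda)}$. These intervals also contribute $o(e^{-\lambda})$ in total.

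Call a path *typical* if it satisfies (11), all its gains are within $b$ of $\lambda$, and all its cross intervals have lengths within $wb$ of $n$.

Let $\ell=\lfloor\lambda^{3/4}\rfloor$. A typical path ending in $[1,\ell]$ has $t_h\in T_h$, where $T_h$ is the set of integers within $Hwb$ of $[1,\ell]-(H-h)n$. The sets $T_h$ are disjoint, and each has $(1+o(1))\ell$ elements.

Let $I$ be the set of $t\in[1,\ell]$ at which a typical path ends. Redefine $I$ to be empty if some flow has a gain above $\lambda+b$ between two points of $\bigcup_hT_h$. This event has probability $o(e^{-\lambda})$. By joint stationarity,

$$\Pr\{B(0)>x\}\le E|I|/\ell+o(e^{-\lambda}).\tag{13}$$

In Steps 2 and 3, all expectations are restricted to the event $I\ne\emptyset$.

*Step 2: one estimate for each flow.* For $1\le h<H$, let $Y_h$ be the maximum of $X_h$ over $T_{h-1}\times T_h$. It lies within $b$ of $\lambda$. Fix $J$, and move each endpoint of a maximizing interval by up to $J$ slots. By (3),

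$$\Big(\sum_{|j|\le J}G_j\Big)^2e^{Y_h}\le\sum_{s,u}e^{X_h(s,s+u)}\,\mathbf 1\{|X_h(s,s+u)-\lambda|\le2b\}.$$

Here $s$ is within $J$ of $T_{h-1}$, and $1\le u\le K\lambda$. Apply Lemma 2.1 with $N=1$. Since $J$ is arbitrary,

$$Ee^{Y_h}\le(1+o(1))\,\ell M\gamma_1w/G^2.\tag{14}$$

For the last cross flow, choose $s_H\in T_{H-1}$ to maximize $X_H(s,0)$. By additivity, the same $s_H$ maximizes $X_H(s,t)$ for every $t\in I$. Choose $s_0\in T_0$ in the same way for the through flow.

Put $q=p_0+p$, $N=1/q$ and $n_H=n$. For $h\in\{0,H\}$ and $t\in I$, define

$$Y_h(t)=X_h(s_h,t),\qquad V_h(t)=N\big(2|t-s_h-n_h|+1\big)^{N-1}.$$

Again $|Y_h(t)-\lambda|\le b$. Moving only the left endpoint and applying Lemma 2.1 gives

$$E\sum_{t\in I}V_H(t)e^{Y_H(t)}\le(1+o(1))\frac{\ell M\gamma_Nw^N}G,\qquad E\sum_{t\in I}V_0(t)e^{Y_0(t)}=O(\ell w^N).\tag{15}$$

*Step 3: combining the flows.* Let $\alpha=p_0/q$. We claim that

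$$|I|^N\le c_1\sum_{t\in I}V_0(t)^\alpha V_H(t)^{1-\alpha},\tag{16}$$

with $c_1=1$ in case (C) and $c_1=4^N$ in case (B).

The $k$-th closest point of $I$ to any real number is at distance at least $(k-1)/2$ from it. In case (C), the sum is therefore at least $\sum_{k\le|I|}Nk^{N-1}\ge|I|^N$. In case (B), each weight is at least $(|I|/4)^{N-1}$ on three quarters of $I$, so both are that large on half of $I$. This proves (16).

Put $R=\big(\lambda-p\sum_{1\le h<H}Y_h\big)/q$. By (11), $\alpha Y_0(t)+(1-\alpha)Y_H(t)>R$ for every $t\in I$. Hence (16) and Hölder's inequality give

$$E\big[e^R|I|^N\big]\le c_1\Big(E\sum_{t\in I}V_0e^{Y_0}\Big)^\alpha\Big(E\sum_{t\in I}V_He^{Y_H}\Big)^{1-\alpha}.$$

Moreover, $e^\lambda|I|=(e^R|I|^N)^q\prod_{1\le h<H}e^{pY_h}$ and $q+(H-1)p=1$. A second application of Hölder's inequality yields

$$e^\lambda E|I|\le\big(E[e^R|I|^N]\big)^q\prod_{1\le h<H}\big(Ee^{Y_h}\big)^p.$$

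By (14) and (15), the right side is $O(\ell w^{1+(H-1)p})$. Since $w=\Theta(\sqrt x)$, inequality (13) gives the upper bound in (10). In case (C) we have $q=p=1/H$, $N=H$ and $c_1=1$, and the same estimates give $1+o(1)$ times (12).

*Step 4: the lower bound in case (C).* All cross flows use the same frames. A frame is either silent or begins with a *wave*, in which the bursts at nodes $1,\dots,H$ follow one another without gaps.

Fix $Z>1$ and $\eta>0$. A wave has a real parameter $z\in[1/Z,Z]$ and an integer parameter $d$ with $|d-n|\le Zw$. With $\omega=2\big(\gamma_1w/(G\gamma_H)\big)^{1/H}$, its bursts have the parameters

$$\big(d,\ d,\ \lambda+\log(\omega z)\big)\qquad\text{at nodes }h<H,$$

$$\big(\lceil n-zw\rceil,\ \lfloor n+zw\rfloor,\ \lambda+\eta-(H-1)\log(\omega z)\big)\qquad\text{at node }H.$$

Waves occur at rate

$$e^{-2\eta-\lambda}\,\frac MG\,\omega^{H-1}z^He^{-z^2/2}\,dz\cdot\pi(d),\qquad\pi(d)=\frac{e^{-(d-n)^2/(2w^2)}}{\gamma_1w}.$$

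The total rate is $o(1/L)$, so this defines a jointly stationary and ergodic family of burst flows. For large $\lambda$ we have $\sum_d\pi(d)\le1$.

To check conformance, note that $\int_0^\infty z^{H+1}e^{-z^2/2}dz=2^{-H}\gamma_H$. At a node $h<H$, the $\tilde\nu$-mass of duration $d$ is therefore at most

$$e^{-2\eta}\frac MG\,\omega^H2^{-H}\gamma_H\,\pi(d)=e^{-2\eta}MG^{-2}e^{-(d-n)^2/(2w^2)}.$$

This gives condition (i) of Lemma 2.2. At node $H$, the $\tilde\nu$-density of $z$ is at most $e^{-\eta}MG^{-1}ze^{-z^2/2}$. A plateau contains $u$ only if $z\ge|u-n|/w$, so integration gives condition (ii). Thus all cross flows conform.

The gains of a wave sum to $H\lambda+\eta$. Hence $B>x$ throughout the plateau at node $H$, which contains at least $2zw-1$ integer times. Integrate this count against the rate of waves. Let $x\to\infty$, then $Z\to\infty$ and $\eta\to0$. We obtain

$$\Psi_H(x)\ge(1-o(1))\,e^{-\lambda}\,\frac MG\,\omega^{H-1}\cdot2w\cdot2^{-H}\gamma_H.$$

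Substituting $\omega$ gives (12).

*Step 5: the lower bound in case (B).* Put $\lambda'=\lambda+1-(H-1)p\log w$. Let waves occur at total rate $c_2e^{-\lambda'}$, with $d$ uniform on the integers within $w$ of $n$. Their bursts are as follows.

- Nodes $h<H$ use $(d,d,\lambda'+\log w)$.
- Node $H$ uses $(\lceil n-w\rceil,\lfloor n+w\rfloor,\lambda')$.
- The through flow uses $(\lceil Hn-Hw\rceil,\lfloor Hn+Hw\rfloor,\lambda')$, starting together with node 1.

By (8), $n_0=Hn$, and the ratio $w_0/w$ is constant. Take $Z$ large and then $c_2>0$ small. Condition (i) then holds for the nodes $h<H$, and condition (ii) holds for node $H$ and for the through flow.

The plateau of node $H$ lies, in time, within that of the through flow. On it, the left side of (11) equals $\lambda+1$ for the path that follows the wave. Hence

$$\Pr\{B(0)>x\}\ge c_2we^{-\lambda'}=\Omega\big(w^{1+(H-1)p}e^{-\lambda}\big).$$

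This proves (10). ∎

If $P\le C$, Theorem 3.1 describes the actual worst-case backlog. In case (C) it then also describes the delay of a through flow served in order, since the delay at time $t$ exceeds an integer $k$ exactly when $B(t+k)>rk$. If $a<C<P$, we may apply the lower bound with peak rate $C$, so the actual worst case still has the order stated in the theorem. If $a\ge C$, the theorem remains valid for $B$, but we do not claim that real queues attain it.

We now compare with [1]. For a constant-rate through flow and $\sigma=0$, Theorem 2.2 of [1] gives the bound

$$\inf_{0<\vartheta<\theta}\frac{He^{-\vartheta x/H}}{1-e^{-\vartheta(C-r-\rho(\vartheta))/2}}\sim\frac{2e\,x}\mu\,e^{-\theta x/H}.\tag{17}$$

By (9), its decay rate is optimal, and its prefactor is too large by exactly the order $x^{1/(2H)}$.

For a bursty through flow, [1] uses a common parameter $\bar\theta$ with $\rho_0(\bar\theta)+\rho(\bar\theta)=C$, which gives the order $xe^{-\bar\theta x/(H+1)}$. Along the curve $\rho_0(\theta_0)+\rho(\theta)=C$, the derivative of $1/\theta_0+H/\theta$ with respect to $\theta$ has the sign of $\theta\mu-H\theta_0\mu_0$. This expression increases with $\theta$. Hence $\kappa\ge\bar\theta/(H+1)$, with equality only if the solution of (8) has $\theta_0=\theta$. The power of $x$ in (10) is always less than one.

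The concatenation proof in [1] applies a fixed-endpoint lemma to suprema in which both endpoints vary. We use its formulas only for comparison, and our proofs do not depend on it.

## 4. Numerical Example

We evaluate the results for the "high burstiness" on-off sources of [1]. These have peak rate 1.5 Mbps and mean on and off times of 10 ms and 90 ms. Let $C=100$ Mbps, let a slot last 1 ms, and give each cross flow the effective bandwidth of 300 sources, with $\sigma=0$.

First let the through flow have constant rate 45 Mbps. In units of kilobits and slots, $\theta\approx0.01534$, $\mu\approx11.86$, $v\approx1822$ and $a\approx66.9$. Take $x=1800H$ kb, so that $e^{-\theta x/H}\approx10^{-12}$. The table lists the factor multiplying this exponential. Its entries are leading asymptotic terms, so they are not guarantees at finite $x$.

| $H$ | Optimal power of $x$ | (9) with $P=100$ Mbps | (9) with $P=450$ Mbps | (17), from [1] |
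|---|---|---|---|---|
| 1 | 0.50 | 40 | 63 | 830 |
| 2 | 0.75 | 290 | 570 | 1700 |
| 5 | 0.90 | 1100 | 2500 | 4100 |
| 10 | 0.95 | 2000 | 4800 | 8300 |

The value $P=450$ Mbps is the aggregate peak rate of the sources. The column for $P=100$ Mbps corresponds to actual priority queues. For five and ten nodes, its entries are only about four times smaller than those from [1].

Next give the through flow the same description as the cross flows, and let $H=10$. Solving (8) gives $\theta_0\approx0.00419$ and $\theta\approx0.01212$. The optimal decay rate is $\kappa\approx9.40\cdot10^{-4}$ per kb, and the optimal power of $x$ is about $0.85$. The formula of [1] has decay rate $7.58\cdot10^{-4}$ per kb and power one.

## 5. Conclusion

We found the optimal sample path bound for stationary flows with an exponential error function at large thresholds. For a fixed path with regular descriptions and admissible parameters, we determined the optimal bound obtainable from the network service process. The result is asymptotically exact for a constant-rate through flow, and exact up to constants for a bursty one satisfying (8). It shows that a polynomial prefactor is forced by the traffic description itself, so removing it requires more information about the traffic. We have not determined the constant for a bursty through flow, or the actual worst case when the burst rate reaches the link capacity.

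## References

[1] K. Angrishi, U. Killat, Probabilistic performance analysis of networks using an improved network service envelope approach, arXiv:1108.5428, 2011.

[2] O. Yaron, M. Sidi, Performance and stability of communication networks via robust exponential bounds, IEEE/ACM Transactions on Networking 1(3) (1993) 372–385.

[3] C.-S. Chang, Performance Guarantees in Communication Networks, Springer, 2000.

[4] F. Ciucu, A. Burchard, J. Liebeherr, Scaling properties of statistical end-to-end bounds in the network calculus, IEEE Transactions on Information Theory 52(6) (2006) 2300–2312.

[5] A. Burchard, J. Liebeherr, F. Ciucu, On superlinear scaling of network delays, IEEE/ACM Transactions on Networking 19(4) (2011) 1043–1056.

[6] N. G. Duffield, Exponential bounds for queues with Markovian arrivals, Queueing Systems 17 (1994) 413–430.

[7] F. Ciucu, F. Poloczek, J. Schmitt, Sharp bounds in stochastic network calculus, arXiv:1303.4114, 2013.

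[8] M. Lelarge, Tail asymptotics for monotone-separable networks, arXiv:math/0510117, 2005.

[9] F. Ciucu, S. Mehri, Poly-exp bounds in tandem queues, arXiv:2304.10162, 2023.

[10] C. Li, A. Burchard, J. Liebeherr, A network calculus with effective bandwidth, IEEE/ACM Transactions on Networking 15(6) (2007) 1442–1453.

[11] D. Aldous, Probability Approximations via the Poisson Clumping Heuristic, Springer, 1989.

[12] T. L. Lai, H. Robbins, Maximally dependent random variables, Proceedings of the National Academy of Sciences 73 (1976) 286–288.

[13] I. Meilijson, Convex bounds for last passage percolation with dependent identically distributed weights, arXiv:2603.22541, 2026.

[14] Y. Ghiassi-Farrokhfal, J. Liebeherr, A. Burchard, Statistical analysis of link scheduling on long paths, arXiv:1101.1237, 2011.
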